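# Many ESSs Under Cyclic Symmetry: What Perturbation Misses in Prime Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclically symmetric partnership games with $n$ strategies and many evolutionarily stable states (ESSs) of support size $n-d$ can be found by perturbing negative-semidefinite cyclically symmetric matrices of rank $n-d-1$. We ask whether this method finds the richest such games. For every fixed even $d\ge4$ and large prime $n$, it falls short by a power of $n$. For $d=4$ and prime $n$, its optimum is asymptotic to $(2/\pi^2)^{1/3}n^{5/3}$, whereas explicit cyclically symmetric matrices have at least $(1/6-o(1))n^2$ such ESSs. More generally, for every fixed $d\ge2$ and all large $n$, we construct cyclically symmetric matrices with at least $c_dn^{\lfloor d/2\rfloor}$ ESSs of support size $n-d$, where $c_d>0$. This includes even support sizes in odd order, to which the perturbation method does not apply.

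**Keywords** Evolutionary stability · Quadratic optimization · Circulant matrices · Bi-cyclic polytopes

## 1 Introduction

### 1.1 Motivation

For a symmetric $n\times n$ matrix $\mathsf A$, the ESSs of the game with payoff matrix $\mathsf A$ are the strict local solutions of

$$\max\{\mathbf x^\top\mathsf A\mathbf x:\mathbf x\in\Delta^n\},\tag{1}$$

where $\Delta^n$ is the standard simplex. Bomze and Schachinger [2] construct cyclically symmetric instances with many ESSs of support size $n-d$. They start from a negative-semidefinite matrix of rank $n-d-1$, whose maximizers form a $d$-polytope, and choose a perturbation that stabilizes as many vertices as possible. They compute the optimum $N_n(d)$ of this method for $n\le19$, and lower bounds for $n\le23$.

*Is anything lost by searching only next to these semidefinite matrices?* Let $M_n(d)$ be the corresponding maximum over all cyclically symmetric matrices. Nothing is lost for $d=2$ in the computed range, where the method attains the bound $n$ of Broom, Cannings and Vickers [4]. We show that the situation changes at $d=4$. For primes $n\to\infty$,

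$$N_n(4)\sim(2/\pi^2)^{1/3}\,n^{5/3},\qquad M_n(4)\ge(\tfrac16-o(1))\,n^2,$$

and for every fixed $r\ge2$ there is $\delta_r>0$ such that

$$N_n(2r)=O(n^{r-\delta_r}),\qquad M_n(2r)\ge\frac{(1-o(1))\,n^r}{r!\,(r+1)^{r-1}}.$$

The lower bounds on $M_n$ hold for composite $n$ as well. We do not prove matching upper bounds on $M_n$.

The product constructions of [3,4] give order $n^r$ for $d=2r$ among symmetric matrices, and among cyclically symmetric ones if $r$ divides $n$. They cannot produce cyclic symmetry of prime order. Our construction for $d\le3$ is close to Hildebrand's circulant copositive matrices [7], and the new cases are $d\ge4$. Its kernel is a discrete version of the Fourier transform of Selberg's function $(\sin\pi x/\pi x)^2/(1-x^2)$, known from one-dimensional sphere packing [5]. The upper bounds use the description of bi-cyclic polytopes by Smilansky [11] and Guéritaud [6], and an inequality of Nazarov [8].

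### 1.2 Notation and Preliminaries

We index coordinates by $\mathbb Z_n$, treat vectors as functions, and put $\chi(s):=\exp(2\pi\mathrm is)$. The all-ones vector is $\mathbf e$. The space $\mathcal C^n$ of cyclically symmetric matrices consists of the matrices $\mathsf C(h):=(h(s-t))_{s,t}$ with $h$ even. Their eigenvalues are $\hat h(l):=\sum_th(t)\chi(-lt/n)$. An equilibrium is *quasistrict* if every unused strategy earns strictly less than the equilibrium payoff.

A *candidate matrix* is a negative-semidefinite $\mathsf A\in\mathcal C^n$ with $\mathsf A\mathbf e=\mathbf o$. If its rank is $n-d-1$, its equilibria, multiplied by $n$, form the $d$-polytope

$$P:=\{\mathbf x\ge\mathbf o:\mathsf A\mathbf x=\mathbf o,\ \mathbf e^\top\mathbf x=n\}.$$

Let $\mathbf x$ be a vertex with exactly $d$ zeros. The components of the first-order condition [2, (9)] are positive multiples of $\mathbf w^\top\mathsf B\mathbf x$, where $\mathbf w$ runs through the $d$ edge directions at $\mathbf x$. That condition therefore says

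$$(\mathbf x'-\mathbf x)^\top\mathsf B\mathbf x<0\quad\text{for all }\mathbf x'\in P\setminus\{\mathbf x\}.\tag{2}$$

By [2, Lemma 2], it makes the support of $\mathbf x$ the support of a quasistrict ESS of $\mathsf A+\varepsilon\mathsf B$ for small $\varepsilon>0$. The two numbers to be compared are:

- $N_n(d)$, the largest number of such vertices satisfying (2), over all candidate matrices of rank $n-d-1$ and all $\mathsf B\in\mathcal C^n$;
- $M_n(d)$, the largest number of quasistrict ESSs of support size $n-d$ of a matrix in $\mathcal C^n$.

Now let $n$ be an odd prime and $d=2r$. There are $2r+1$ distinct frequencies $0,\pm l_1,\dots,\pm l_r$ such that $P$ consists of the nonnegative functions

$$x(t)=1+2\operatorname{Re}\sum_{j=1}^rz_j\chi(l_jt/n).$$

Nonnegativity implies $|z_j|\le1$. By Chebotarev's theorem (see [12]), every square submatrix of $(\chi(st/n))_{s,t}$ is nonsingular. Hence a member of $P$ has at most $2r$ zeros, the vertices are the members with exactly $2r$ zeros, and $P$ is simple.

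For $\beta\in\mathbb R^r$ put $\langle\mathbf x,\mathbf x'\rangle_\beta:=\sum_j\beta_j\operatorname{Re}(\bar z_jz_j')$. We call a vertex $\mathbf x$ *stationary* if

$$\langle\mathbf x,\mathbf x'-\mathbf x\rangle_\beta\le0\quad\text{for all }\mathbf x'\in P.\tag{3}$$

Let $\bar N_n(2r)$ be the largest number of stationary vertices, over all choices of frequencies and all $\beta\ne\mathbf o$.

**Proposition 1** *Let $n>2r+1$ be prime.*

*(a) $N_n(2r)\le\bar N_n(2r)$.*

*(b) Every candidate matrix of rank $n-2r-1$ has a neighbourhood in $\mathcal C^n$ whose members have at most $\bar N_n(2r)$ ESSs of support size $n-2r$.*

*Proof* (a) If $\beta_j$ is the eigenvalue of $\mathsf B$ at $l_j$, the left side of (2) equals $2n\langle\mathbf x,\mathbf x'-\mathbf x\rangle_\beta$. In particular, (2) forces $\beta\neq\mathbf o$.

(b) Otherwise there are $\mathsf A_\nu\to\mathsf A$ sharing a family of more than $\bar N_n(2r)$ such ESS supports. Let $\beta^\nu$ collect the eigenvalues of $\mathsf A_\nu$ at $l_1,\dots,l_r$. For large $\nu$ we have $\beta^\nu\ne\mathbf o$, since otherwise (1) would be a concave problem solved by the barycentre. Pass to a subsequence along which $\beta^\nu/\|\beta^\nu\|\to\beta$ and all the ESSs in question converge.

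Let $\mathbf x_\nu/n\to\mathbf x/n$ be one of them. Then $\mathbf x\in P$ has at least $2r$ zeros, so it is a vertex with the same support as $\mathbf x_\nu$. For $\mathbf x'\in P$, the direction $\mathbf x'-\mathbf x$ is feasible at $\mathbf x_\nu$, so $(\mathbf x'-\mathbf x)^\top\mathsf A_\nu\mathbf x_\nu\le0$. Only the frequencies $\pm l_j$ contribute to this expression. Dividing by $\|\beta^\nu\|$ and taking limits gives (3). We obtain more than $\bar N_n(2r)$ stationary vertices, a contradiction. □

By (b), upper bounds on $\bar N_n$ also cover perturbations whose effect is of higher than first order, as in [2, Examples 4 and 5].

## 2 Main Results

Section 2.1 shows how to read off ESSs from an inverse of the payoff matrix. In Sect. 2.2 we choose this inverse so that $r$ pairs of unused strategies can be moved around the cycle without interacting. Section 2.3 finds the asymptotics of $N_n(4)$ for prime $n$, Sect. 2.4 bounds $N_n(2r)$ for prime $n$, and Sect. 2.5 compares the results.

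### 2.1 A Stability Criterion

**Lemma 2** *Let $\mathsf H=\mathsf C(h)$, where the numbers $\hat h(l)$, $l\neq0$, are nonzero and exactly $m\ge1$ of them are positive. Let $\mathsf A\in\mathcal C^n$ have eigenvalues $1/\hat h(l)$ for $l\ne0$, and $0$ for $l=0$. Suppose that $\mathbf y\ge\mathbf o$ has support $D\subsetneq\mathbb Z_n$, and that*

*(i) $\mathsf H\mathbf y$ attains its maximum exactly on $D$;*

*(ii) $\mathsf H_{D'\times D'}$ is positive-definite for some $D'\subseteq D$ with $|D'|=m$.*

*Then $\mathsf A$ has a quasistrict ESS with support $\mathbb Z_n\setminus D$.*

*Proof* Let $c$ be the maximum in (i), and let $\Pi=\mathsf A\mathsf H$ be the orthogonal projection onto $\mathbf e^\perp$. The vector $\mathbf x:=c\mathbf e-\mathsf H\mathbf y\ge\mathbf o$ has support $\mathbb Z_n\setminus D$, and

$$\mathsf A\mathbf x=-\Pi\mathbf y=\tfrac1n(\mathbf e^\top\mathbf y)\mathbf e-\mathbf y.$$

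So a multiple of $\mathbf x$ is a quasistrict equilibrium. By [2, Proposition 1(c)], it remains to show $\mathbf w^\top\mathsf A\mathbf w<0$ for every nonzero $\mathbf w\perp\mathbf e$ vanishing on $D$.

Put $\mathsf G:=\Pi\mathsf H$, and let $Z$ be the $(m-1)$-dimensional space of vectors in $\mathbf e^\perp$ supported in $D'$. By (ii), $\mathsf G$ is positive-definite on $Z$. By (i), $\mathbf z^\top\mathsf G\mathbf y=0$ for $\mathbf z\in Z$, and

$$\mathbf y^\top\mathsf G\mathbf y=(\mathbf e^\top\mathbf y)\big(c-\tfrac1n\mathbf e^\top\mathsf H\mathbf y\big)>0.$$

Thus $\mathsf G$ is positive-definite on the $m$-dimensional space $U:=Z+\mathbb R\mathbf y$. Since $\mathsf{GAG}=\mathsf G$, the matrix $\mathsf A$ is positive-definite on the $m$-dimensional space $\mathsf GU\subseteq\mathbf e^\perp$.

On $\mathbf e^\perp$, the form $\mathsf A$ is nondegenerate with exactly $m$ positive eigenvalues. It is therefore negative-definite on the $\mathsf A$-orthogonal complement of $\mathsf GU$ in $\mathbf e^\perp$. This complement contains $\mathbf w$, because $\mathbf w^\top\mathsf{AG}\mathbf u=\mathbf w^\top\mathbf u=0$ for $\mathbf u\in U$. □

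### 2.2 Construction

Fix $r\ge1$ and an integer $q\ge3$ with

$$\gcd(q,n)=1,\qquad r(q+1)\le n<(r+1)q.\tag{4}$$

For $0\le j\le q-1$ and $t\in\mathbb Z$ define

$$\alpha_j:=\frac{\cos\frac\pi q-\cos\frac{(2j+1)\pi}q}{q\cos\frac\pi q},\qquad h_0(t):=\sum_{j\ge|t|}\alpha_j,\qquad h(t):=\sum_{k\in\mathbb Z}h_0(t+kn).$$

The weights $\alpha_j=\alpha_{q-1-j}$ sum to $1$ and are positive, except that $\alpha_0=\alpha_{q-1}=0$. Consequently

$$1=h_0(0)=h_0(1)>\dots>h_0(q-1)=0,\qquad h_0(t)+h_0(q-t)=1\quad(0\le t\le q).\tag{5}$$

Call $S\subseteq\mathbb Z_n$ *separated* if cyclically consecutive elements of $S$ differ by at least $q+1$.

**Lemma 3** *(a) We have $\hat h(l)>0$ for $1\le|l|\le r$, and $\hat h(l)<0$ for $r<|l|\le n/2$.*

*(b) If $S$ is separated, then $F_S:=\sum_{s\in S}h(\cdot-s)\le1$, with equality exactly at the points within distance $1$ of $S$.*

*Proof* (a) The number $h_0(t)$ is the sum of the $\alpha_j$ with $0\le j-t\le q-1$. Put $\varphi:=\pi l/n$, $\eta:=\pi/q$ and $K(\varphi):=\sin q\varphi/\sin\varphi$. Summing geometric series gives

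$$\hat h(l)=K(\varphi)\,\frac{2K(\varphi)\cos\eta+K(\varphi-\eta)+K(\varphi+\eta)}{2q\cos\eta}=\frac{K(\varphi)^2\sin^2\eta}{q(\sin^2\eta-\sin^2\varphi)}.$$

By (4), $K(\varphi)\neq0$ and $r<n/q<r+1$. This yields the signs.

(b) Lift $S$ periodically to $\mathbb Z$, and let $u\le u'$ be the distances from $t$ to two consecutive elements enclosing it. Then $u+u'\ge q+1$ and $F_S(t)=h_0(u)+h_0(u')$. This equals $1$ if $u\le1$, and $0$ if $u\ge q$. For $2\le u\le q-1$, (5) gives

$$F_S(t)\le h_0(u)+h_0(q+1-u)=1-\alpha_{u-1}<1.\qquad\square$$

**Theorem 4** *Under (4),*

$$M_n(2r)\ge\frac nr\binom{n-rq-1}{r-1}.$$

*In particular, $M_n(2r)\ge(1-o(1))\,n^r/\big(r!\,(r+1)^{r-1}\big)$ for fixed $r$, as $n\to\infty$ through all integers.*

*Proof* Let $\mathsf H:=\mathsf C(h)+\varepsilon\mathsf I$, with $\varepsilon>0$ so small that the signs in Lemma 3(a) persist. For a separated set $S$ of size $r$, let $\mathbf y$ be the indicator vector of $D:=S\cup(S+1)$. Then

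$$\mathsf H\mathbf y=F_S+F_{S+1}+\varepsilon\mathbf y.$$

By Lemma 3(b), this equals $2+\varepsilon$ on $D$ and is at most $2$ elsewhere. Moreover, $\mathsf H_{D\times D}$ is block diagonal with $r$ positive-definite blocks $\left(\begin{smallmatrix}1+\varepsilon&1\\1&1+\varepsilon\end{smallmatrix}\right)$. So Lemma 2 applies with $m=2r$, and with the same $\mathsf A$ for every $S$.

There are $\binom{n-rq-1}{r-1}$ sequences of $r$ gaps that are at least $q+1$ and sum to $n$. Choosing a starting point, we obtain each $S$ exactly $r$ times. This proves the first claim.

For the second, let $q$ be the least prime exceeding $n/(r+1)$. Then $q\sim n/(r+1)$, so the inequalities in (4) hold for large $n$. They imply $q\nmid n$. □

**Example 5** For $n=11$, $r=2$ and $q=4$, the kernel is $h=[1,1,\frac12,0,\dots,0,\frac12,1]$. The resulting sets of unused strategies are the eleven shifts of $\{0,1,5,6\}$. For $n=101$, $r=2$ and $q=34$, we obtain $1616$ ESSs of support size $97$.

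### 2.3 Perturbation for Support Size $n-4$

We need a standard sublevel estimate (cf. [9]). Suppose that $f$ is smooth and $|f^{(k)}|\ge\mu>0$ on a compact interval, where $1\le k\le3$. Then the set $\{|f|\le\eta\}$ consists of $O(1)$ intervals, and its total length $\ell$ satisfies

$$\ell=O\big((\eta/\mu)^{1/k}\big),\qquad\text{with}\quad\ell\le4(3\eta/\mu)^{1/3}\ \text{ if }k=3.\tag{6}$$

For the last bound, take four points of the set that divide its measure in the ratio $1:2:1$. The third divided difference of $f$ at these points has modulus at least $\mu/6$ and at most $32\eta/\ell^3$.

**Theorem 6** *As $n\to\infty$ through the primes, both $N_n(4)$ and $\bar N_n(4)$ are asymptotic to $(2/\pi^2)^{1/3}n^{5/3}$.*

*Proof* We bound $N_n(4)$ from below in step (i), and $\bar N_n(4)$ from above in steps (ii)–(v).

*(i) The lower bound.* Take $l_1=1$, $l_2=2$, fix $0<\rho<1$, and put

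$$\delta:=2\pi/n,\qquad w:=2\rho\,\delta^{1/3},\qquad G(\theta):=(4-\tfrac32w^2)\cos\theta+\cos2\theta,\qquad g(t):=G(\delta t).$$

For $|\xi|\le w$ we have $G'(\pi+\xi)=2\xi^3-\frac32w^2\xi+O(w^5)$. Its modulus is at most $\frac12w^3+O(w^5)=(4\rho^3+o(1))\delta$. Also $g(0)-g(1)\sim4\delta^2$. Hence, for large $n$ and every integer $s$ with $|\delta s-\pi|\le w-\delta$,

$$E_\pm:=g(0)-g(1)+g(s\pm1)-g(s)>0.$$

Let $\mathbf y$ equal $E_-$ on $\{0,s+1\}$, $E_+$ on $\{1,s\}$, and $0$ elsewhere. Substitution shows that $\mathsf C(g)\mathbf y$ takes a common value $c$ on $D:=\{0,1,s,s+1\}$. Here $c>0$, because $\mathsf C(g)$ is positive-semidefinite and $\mathsf C(g)\mathbf y\neq\mathbf o$ by Chebotarev's theorem.

The function $\mathbf x:=\mathbf e-\mathsf C(g)\mathbf y/c$ is a trigonometric polynomial of degree at most two with mean $1$. Its real zeros modulo $n$ are therefore exactly the four points of $D$, and they are simple. So it is positive at all other integers and is a vertex of $P$. If $\mathsf B$ is the pseudoinverse of $\mathsf C(g)$, then

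$$(\mathbf x'-\mathbf x)^\top\mathsf B\mathbf x=-\mathbf y^\top\mathbf x'/c<0\quad\text{for }\mathbf x'\in P\setminus\{\mathbf x\}.$$

There are $2w/\delta-O(1)$ values of $s$, and among their shifts each set occurs at most twice. Thus $N_n(4)\ge(1-o(1))\,nw/\delta=(\rho-o(1))(2/\pi^2)^{1/3}n^{5/3}$. Now let $\rho\to1$.

*(ii) The vertices.* Multiplying indices by a unit, we may assume $l_1=1$ and $l_2=p$ with $2\le p\le n-2$. Vertices of $P$ correspond to facets of $\operatorname{conv}\{(\chi(t/n),\chi(pt/n)):t\in\mathbb Z_n\}$. By [11], in the form of [6, Theorems 1 and 3], the index set of every facet is a shift of $\{0,u_1,v_1,u_1+v_1\}$, where $u_0/u_1$ and $v_0/v_1$ are Farey neighbours in $[0,1]$ with $p/n$ strictly between them. With $u_2:=|pu_1-nu_0|$ and $v_2:=|pv_1-nv_0|$, we have

$$u_1v_2+u_2v_1=n.$$

It suffices to show that at most $(1+o(1))(2n^2/\pi^2)^{1/3}$ of these Farey pairs give stationary vertices.

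*(iii) A necessary condition.* Put $U_j:=\pi u_j/n$ and $V_j:=\pi v_j/n$; these lie in $(0,\pi)$. Regard a vertex as a function of the angles $(\varphi_1,\varphi_2)=2\pi(t,pt)/n$. Translating or reflecting either angle preserves $\langle\cdot,\cdot\rangle_\beta$. So we may place the four zeros at

$$\pm(V_1+U_1,\,V_2-U_2),\qquad\pm(V_1-U_1,\,V_2+U_2).$$

The function is determined by these zeros. It is therefore even, say $1-c_1\cos\varphi_1-c_2\cos\varphi_2$. Subtracting the two vanishing conditions gives

$$c_1\sin U_1\sin V_1=c_2\sin U_2\sin V_2\ne0.$$

If the vertex is stationary, Farkas' lemma expresses $(\beta_1c_1,\beta_2c_2)\neq\mathbf o$ as a nonnegative combination of the vectors $(\cos\varphi_1,\cos\varphi_2)$ at the zeros. So for some $Y>0$ and $|\lambda|\le1$,

$$\begin{aligned}\beta_1c_1&=Y(\cos U_1\cos V_1+\lambda\sin U_1\sin V_1),\\ \beta_2c_2&=Y(\cos U_2\cos V_2-\lambda\sin U_2\sin V_2).\end{aligned}$$

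Multiply these equations by $\beta_2\sin U_1\sin V_1$ and $\beta_1\sin U_2\sin V_2$, respectively, and subtract. This yields

$$|\beta_2\sin2U_1\sin2V_1-\beta_1\sin2U_2\sin2V_2|\le4|\beta_2|\sin^2U_1\sin^2V_1+4|\beta_1|\sin^2U_2\sin^2V_2.\tag{7}$$

*(iv) Reduction to one run.* The Farey pairs enclosing $p/n$ form a chain, in which each step replaces one endpoint by the mediant. The chain splits into $O(\log n)$ runs, corresponding to the partial quotients of $p/n$. Along a run one endpoint, say $u_0/u_1$, stays fixed, while $\tau:=u_2v_1/n\in(0,1)$ advances in steps of $1/R$, where $R:=n/(u_1u_2)$.

The runs with $R\le2\sqrt n$ contain $O(\sqrt n\log n)=o(n^{2/3})$ pairs. Any other run has $u_1,u_2<\sqrt n/2$. There is at most one such run, since distinct fractions satisfy $u_1u_2'+u_2u_1'\ge n$.

For this run put $a:=2\pi/u_2$ and $b:=2\pi/u_1$, so that

$$2V_1=a\tau,\qquad2V_2=b(1-\tau),\qquad2U_1=a/R,\qquad2U_2=b/R.$$

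Let $\nu_1:=a\beta_2\sin2U_1$ and $\nu_2:=b\beta_1\sin2U_2$, and scale $\beta$ so that $\max_j|\nu_j|=1$. With

$$f(\tau):=\nu_1\frac{\sin a\tau}a-\nu_2\frac{\sin b(1-\tau)}b,$$

inequality (7) implies

$$|f(\tau)|\le\frac{1+o(1)}R\Big(\sin^2\frac{a\tau}2+\sin^2\frac{b(1-\tau)}2\Big).\tag{8}$$

*(v) Counting solutions of (8).* It suffices to consider subsequences along which $\nu_1,\nu_2$ converge and each of $u_1,u_2$ is constant or tends to infinity. Then $f$ converges with all derivatives to a function $f_\infty$, where $\sin(a\tau)/a$ is read as $\tau$ for $a=0$. Solutions of (8) accumulate only at zeros of $f_\infty$. By (6), a zero of multiplicity at most two accounts for $O(\sqrt R)$ pairs. In the next two paragraphs, parameters denote their limits.

If $\nu_1\nu_2=0$ or $a=b$, then $f_\infty$ solves a homogeneous linear differential equation of order two. Its zeros are then simple, unless $f_\infty\equiv0$. The latter would require $a=b\in\{\pi,2\pi\}$, hence $u_1=u_2\in\{1,2\}$ and $p\equiv\pm1\pmod n$, which is excluded.

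Otherwise, let $\tau_0\in[0,1]$ be a zero of multiplicity at least three. The equations $f_\infty(\tau_0)=f_\infty''(\tau_0)=0$ force both summands of $f_\infty$ to vanish at $\tau_0$. Then $f_\infty'(\tau_0)=0$ gives $|\nu_1|=|\nu_2|=1$ and

$$|f_\infty'''(\tau_0)|=|a^2-b^2|\ne0.$$

If $0<\tau_0<1$, then $a\tau_0\ge\pi$ and $b(1-\tau_0)\ge\pi$, forcing $a=b=2\pi$. So $\tau_0$ is an endpoint. Both endpoints cannot occur: this would give $\{a,b\}=\{\pi,2\pi\}$, whereas $f_\infty'(0)=f_\infty'(1)=0$ implies $\cos a\cos b=1$. By the symmetry of (8), we may assume $\tau_0=0$, so that $b\in\{\pi,2\pi\}$.

If $b=2\pi$, the right side of (8) is $o(1/R)$ for solutions tending to $0$, and (6) gives $o(R^{2/3})$ pairs.

If $b=\pi$, then $u_1=2\ne u_2$, the function $f$ is odd, and the right side is $(1+o(1))/R$. Apply (6) on an interval symmetric about $0$ and keep the half $\tau>0$. Up to an additive $O(1)$, the number of pairs is at most

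$$(1+o(1))\Big(\frac{24R^2}{|a^2-\pi^2|}\Big)^{1/3}=(1+o(1))\Big(\frac{6n^2}{\pi^2|u_2^2-4|}\Big)^{1/3}.$$

Since $|u_2^2-4|\ge3$, the proof is complete. □

### 2.4 Perturbation for Support Size $n-2r$

For general $r$ we avoid classifying the vertices. Instead we show that stationarity forces a trigonometric polynomial with few terms to be small. The first lemma says that this happens rarely.

**Lemma 7** *Let $n$ be prime, and let $\Phi(\mathbf t)=\sum_jc_j\chi(\mathbf b_j\cdot\mathbf t/n)$ have at most $m$ terms, with distinct $\mathbf b_j\in\mathbb Z_n^r$ and $\max_j|c_j|\ge1$. For $0<\eta<1$, the proportion of $\mathbf t\in\mathbb Z_n^r$ with $|\Phi(\mathbf t)|\le\eta$ is $O_m(\eta^{1/m}+n^{-1/m})$.*

*Proof* We may assume $n>m^2$ and choose $\mathbf w\ne\mathbf o$ such that the residues $\mathbf b_j\cdot\mathbf w$ are distinct. By Dirichlet's approximation theorem, after replacing $\mathbf w$ by a nonzero multiple, they have representatives $b_j=O_m(n^{1-1/m})$. On each line in direction $\mathbf w$ we then have $\Phi(\mathbf t+s\mathbf w)=\phi(s/n)$, where $\phi(\theta)=\sum_jc_j'\chi(b_j\theta)$ and $|c_j'|=|c_j|$.

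Nazarov's inequality [8] states that $\sup|\phi|\le(14/|E|)^{m-1}\sup_E|\phi|$ for every $E\subseteq\mathbb R/\mathbb Z$ of positive measure. As $\sup|\phi|\ge1$, the set $E=\{|\phi|\le\eta\}$ has measure at most $14\eta^{1/m}$. It consists of $O_m(n^{1-1/m})$ arcs, because $|\phi|^2-\eta^2$ is a nonzero trigonometric polynomial of at most that degree. Counting the points $s/n$ in these arcs proves the claim. □

The second lemma will ensure that our polynomial is nonzero. For a set $W$ of $2m+1$ integers, consider the $2m\times(2m+1)$ matrix with rows $(w_i^a)_{a\in W}$ and $(aw_i^a)_{a\in W}$, $1\le i\le m$. Its signed maximal minors form a kernel vector $Z^W=(Z_a)_{a\in W}$. The entries are symmetric Laurent polynomials in $w_1,\dots,w_m$ with integer coefficients. For $m=0$ we put $Z^W:=1$.

**Lemma 8** *All $Z_a$ are nonzero. If $r\ge2$, $0=l_0<l_1<\dots<l_r$ and $W=\{0,\pm l_1,\dots,\pm l_r\}$, then the products $Z_{l_j}Z_{-l_j}$, $0\le j\le r$, are linearly independent.*

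*Proof* Expand along the last two rows. By induction $Z_a\ne0$, and its degree in $w_m$ is the sum of the two largest elements of $W\setminus\{a\}$. The same expansion shows that the top coefficient in $w_m$ of the vector $Z^W$ is a nonzero multiple of $Z^{W'}$, padded with zeros, where $W'$ is $W$ without its two largest elements. The bottom coefficient behaves likewise. Hence a homogeneous quadratic relation among the $Z_a$ persists when we delete the two largest or the two smallest elements of $W$, together with the terms involving them.

Suppose $\sum_i\beta_iZ_{l_i}Z_{-l_i}=0$, and let $j$ be the least index with $\beta_j\neq0$.

If $r-j$ is even, reduce to $W\cap[-l_j,l_j]$. This gives $Z_{l_j}Z_{-l_j}=0$, which is false.

If $r-j$ is odd and $j\ge1$, reduce to $W\cap[-l_{j+1},l_{j+1}]$, where only the terms $j$ and $j+1$ remain. In the last variable, $Z_{-l_j}$ and $Z_{-l_{j+1}}$ have equal degrees, while

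$$\deg Z_{l_j}=l_{j+1}+l_{j-1}>l_j+l_{j-1}=\deg Z_{l_{j+1}}.$$

So the two terms cannot cancel.

If $j=0$ and $r\ge3$ is odd, reduce to $\{-l_1,0,l_1,l_2,l_3\}$ and to $\{-l_1,0,l_1\}$. The ratio $Z_{l_1}Z_{-l_1}/Z_0^2$ must be the same constant for both sets. Let the $w_i$ tend to $1$ through generic values. The double roots $w_i$ of $\sum_aZ_aw^a$ merge to a root of order $2m$, so the direction of $(Z_a)$ tends to that of $\big(\prod_{b\ne a}(a-b)^{-1}\big)_a$. The two ratios are therefore

$$\frac14\prod_{i=2}^3\frac{l_i^2}{l_i^2-l_1^2}\qquad\text{and}\qquad\frac14,$$

which differ. □

**Theorem 9** *For every $r\ge2$ there is $\delta_r>0$ such that $\bar N_n(2r)=O_r(n^{r-\delta_r})$ for prime $n$.*

*Proof* Fix the frequencies and $\beta$, with $\max_j|\beta_j|=1$. Implied constants and the positive constants $c,C$ depend only on $r$, and $c,C$ may change from line to line. Let $\kappa>0$ be sufficiently small in terms of $r$, and let $n$ be large.

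*(i) From vertices to $r$-tuples.* Let $S\subseteq\mathbb Z_n^r$ be the set of tuples on whose entries some stationary vertex vanishes. We follow Seidel [10] and fix a generic linear function on $P$. At each vertex, at least $r$ edges go up or at least $r$ go down. The vertex is thus the lowest or highest point of a face defined by $r$ of its zeros. So there are at most $2|S|$ stationary vertices.

*(ii) Making the frequencies small.* We claim that for some $1\le k\le r$, with $Q:=n^{\kappa^k}$, there are vectors $\mathbf a_1,\dots,\mathbf a_r$ generating $\mathbb Z^k$ and a vector $\mathbf g\in\mathbb Z^k$ such that, modulo $n$,

$$l_j\equiv\mathbf a_j\cdot\mathbf g,\qquad\|\mathbf a_j\|\le Q^{C\kappa},\qquad\mathbf m\cdot\mathbf g\not\equiv0\ \text{ for all }\mathbf m\in\mathbb Z^k\text{ with }0<\|\mathbf m\|\le Q.\tag{9}$$

Start with $k=r$, the unit vectors, and $\mathbf g=(l_j)$. If some $\mathbf m$ violates the last condition, then $k\ge2$ and we may take $\mathbf m$ primitive, since $n>Q$ is prime. Choose $\mathsf T\in GL_k(\mathbb Z)$ with last row $\mathbf m$ and entries of modulus at most $Q^C$. Replace $\mathbf g$ by $\mathsf T\mathbf g$ and $\mathbf a_j$ by $\mathsf T^{-\top}\mathbf a_j$, and delete the last coordinates. The new $Q$ is the old one raised to the power $1/\kappa$, so the first two conditions persist. The process stops after at most $r-1$ steps.

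Put $\Lambda:=\{\mathbf o,\pm\mathbf a_1,\dots,\pm\mathbf a_r\}$. Every member of $P$ now has the form $x(t)=X(t\mathbf g/n)$, where

$$X(\theta)=\sum_{\mathbf a\in\Lambda}z_{\mathbf a}\chi(\mathbf a\cdot\theta),\qquad z_{\mathbf o}=1,\quad|z_{\mathbf a}|\le1,$$

and $X\ge0$ on the lattice $\Gamma:=\mathbb Z^k+\mathbb Z\mathbf g/n$. Let $\mathsf N(\theta_1,\dots,\theta_r)$ be the matrix of the linear map

$$(z_{\mathbf a})\mapsto\big(X(\theta_i),\,(2\pi\mathrm i)^{-1}\nabla X(\theta_i)\big)_{1\le i\le r}.$$

Its minors are trigonometric polynomials with integer coefficients and $O(1)$ terms.

*(iii) The case $k\ge2$.* The covering radius of a lattice in $\mathbb R^k$, multiplied by the length of a shortest nonzero dual vector, is bounded in terms of $k$ (see [1]). By (9), $\Gamma$ has covering radius $\rho=O(1/Q)$. Let $\theta\in\Gamma$ be a zero of $X$ with nonzero gradient. Evaluating $X$ at a point of $\Gamma$ within distance $\rho$ of $\theta-2\rho\nabla X(\theta)/\|\nabla X(\theta)\|$ gives

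$$0\le-\rho\|\nabla X(\theta)\|+O(Q^{C\kappa}\rho^2).$$

So for $\mathbf t\in S$ and $\theta_i=t_i\mathbf g/n$, the matrix $\mathsf N$ maps a vector with $z_{\mathbf o}=1$ to a vector of size $O(Q^{C\kappa-1})$. All its minors of order $2r+1$ are therefore $O(Q^{-1/2})$ at such points.

One of these minors is not identically zero, by the argument behind Palatini's lemma on secant varieties. Start with the $(2r+1)$-dimensional complex space of functions with frequencies in $\Lambda$, and impose vanishing of value and gradient at successive points. The first point imposes $k+1\ge3$ conditions, as $\Lambda$ affinely spans $\mathbb R^k$. If the remaining space contains independent functions $X_1,X_2$, then $X_1\nabla X_2-X_2\nabla X_1\not\equiv0$, so a suitable next point imposes at least two conditions. A one-dimensional space is annihilated by one point. Hence nothing remains after $r$ points.

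By (9), the frequencies of this minor stay distinct under the substitution $\theta_i=t_i\mathbf g/n$. Lemma 7 gives $|S|=O(n^rQ^{-c})$.

*(iv) The case $k=1$.* Here $Q=n^\kappa$. After multiplying indices by a unit, we may assume $0<l_1<\dots<l_r\le Q$. Write $O^*(\cdot)$ for $O(Q^C\,\cdot)$. The signed maximal minors of $\mathsf N(\theta)$ are the $Z_l$ of Lemma 8, with $w_i=\chi(\theta_i)$.

Where $Z_0\neq0$, the vector $\zeta:=Z/Z_0$ is the unique kernel vector with $\zeta_0=1$, so $\zeta_{-l}=\bar\zeta_l$. Where $|Z_0|\ge1/(2Q)$, it is $O^*(1)$, and so are its first two derivatives. Define

$$F(\theta):=\sum_{j=1}^r\beta_j|\zeta_{l_j}(\theta)|^2=Z_0^{-2}\sum_{j=1}^r\beta_jZ_{l_j}Z_{-l_j}.$$

Suppose that a member of $P$ with coefficients $(z_l)$ vanishes on $\mathbf t$. From $X((t_i\pm1)/n)\ge0$ we get $X'(t_i/n)=O^*(1/n)$. By Cramer's rule,

$$(z_l)=\zeta(\mathbf t/n)+O^*(1/n)\qquad\text{if }|Z_0(\mathbf t/n)|\ge1/(2Q).\tag{10}$$

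Call $\mathbf t\in S$ *good* if $|Z_0(\mathbf t/n)|\ge1/Q$ and, for each sign, $S$ contains a point $(t_1\pm s,t_2,\dots,t_r)$ with $n^{1/3}\le s\le n^{2/3}$. By Lemma 7, the first requirement excludes $O(n^rQ^{-c})$ points. The second excludes $O(n^{r-1/3})$ points. Indeed, for each sign, an arc of length $n^{2/3}$ in the first coordinate contains at most $n^{1/3}+1$ points of $S$ that fail it.

Let $\mathbf t$ be good. Then $|Z_0|\ge1/(2Q)$ within distance $n^{-1/3}$ of $\mathbf t/n$. Apply (3) to the vertices belonging to $\mathbf t$ and to one of its two partners. By (10) and Taylor's formula,

$$\pm\frac s{2n}\,\partial_1F(\mathbf t/n)\le O^*\Big(\frac1n+\frac{s^2}{n^2}\Big).$$

Using both signs, we obtain $\partial_1F(\mathbf t/n)=O^*(n^{-1/3})$.

Finally write $\Psi:=(2\pi\mathrm i)^{-1}Z_0^3\,\partial_1F=\sum_j\beta_j\Psi_j$. The $\Psi_j$ are trigonometric polynomials with $O(1)$ terms, frequencies of size $O(Q)$, and integer coefficients of size $O^*(1)$. They are linearly independent. Otherwise, for some $\beta\neq\mathbf o$, the symmetric function $F$ would be independent of $\theta_1$, hence constant, contrary to Lemma 8.

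Their coefficient matrix thus has a nonzero integer minor of order $r$. By Cramer's rule, $\Psi$ has a coefficient of modulus at least $cQ^{-C}$. At good points, however, $\Psi(\mathbf t/n)=O^*(n^{-1/3})$. As $\kappa$ is small, Lemma 7 applies to a multiple of $\Psi$ with $\eta=n^{-1/4}$. It leaves $O(n^{r-c})$ good points.

In both cases $Q\ge n^{\kappa^r}$, so $|S|=O(n^{r-\delta_r})$ for some $\delta_r>0$. □

### 2.5 Comparison

Proposition 1 and Theorems 4, 6 and 9 answer our question.

**Corollary 10** *Fix $r\ge2$. For large primes $n$,*

$$N_n(2r)=O(n^{-\delta_r})\,M_n(2r),$$

*and one may take $\delta_2=1/3$. The same bound holds for the number of ESSs of support size $n-2r$ of any matrix in $\mathcal C^n$ that is sufficiently close to a given candidate matrix of rank $n-2r-1$.*

**Remark 1** Some arithmetic hypothesis is needed. If $n=rm$ with $m\ge3$, take the frequencies congruent to $\pm1$ modulo $m$. Then $P$ is a product of $r$ regular $m$-gons, and all its vertices have the same norm. So $\mathsf B=\mathsf I$ satisfies (2) at every vertex, and $N_n(2r)\ge(n/r)^r$.

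The contrast is visible in [2, Table 4]. For support size $n-4$, it lists $121=n^2/4$ ESSs at $n=22$, but only $115$ at $n=23$, where the leading term of Theorem 6 is about $109$. The term $n^2/6$ overtakes that leading term only near $n=44$, beyond the range of the tables.

## 3 Odd Numbers of Unused Strategies

For odd $n$, every candidate matrix has even rank. As noted in [2, Sect. 3], the perturbation method therefore does not apply to even support sizes. For fixed odd $d\ge3$ we reach the support size $n-d$ by turning one of the pairs in Sect. 2.2 into a triple.

**Theorem 11** *For every $r\ge1$ there is $c>0$ such that $M_n(2r+1)\ge cn^r$ for all sufficiently large $n$.*

*Proof* Choose $q\sim n/(r+1)$ satisfying (4). Let $h$ be as in Sect. 2.2, and put $h_2:=h(2)\in[0,1)$. We apply Lemma 2 with $m=2r$ and $D'=D\setminus\{0\}$. The number $\varepsilon>0$ is chosen small enough to preserve the signs in Lemma 3(a) and to serve all the finitely many sets $D$ below.

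For $r=1$, take $\mathsf H:=\mathsf C(h)-\varepsilon\mathsf I$ and $D:=\{-1,0,1\}$. Put $y(0):=1$ and $y(\pm1):=\varepsilon/(1+\varepsilon-h_2)$. Then $\mathsf H\mathbf y$ is constant on $D$ and tends to $h$ as $\varepsilon\to0$, so (i) holds. Condition (ii) holds since $1-\varepsilon>h_2$. Shifting $D$ gives $n$ ESSs.

For $r\ge2$, let $L:=\lfloor(n-rq)/(2r)\rfloor$. For $|t|\le n/2$ define

$$k(t):=\begin{cases}1&\text{if }t=0,\\4&\text{if }q\le|t|\le q+L\text{ and }|t|\equiv2\pmod3,\\0&\text{otherwise,}\end{cases}$$

and put $\mathsf H:=\mathsf C(h+\varepsilon k)$. Choose $0<s_2<\dots<s_r<s_{r+1}:=n$ with

$$3\mid s_2,\qquad q+1\le s_2\le q+L-2,\qquad s_{i+1}-s_i\ge q+L+3\quad(2\le i\le r).$$

Let $D$ consist of the triple $\{-1,0,1\}$ and the pairs $\{s_i,s_i+1\}$, $2\le i\le r$. Between different blocks, the only nonzero entries of $\mathsf H_{D\times D}$ join $1$ to $s_2$ and $-1$ to $s_2+1$. Both equal $4\varepsilon$.

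Let $\mathbf y$ take the value $a$ at $0$, $\eta$ at $\pm1$, $b$ on the first pair, and $1/(2+\varepsilon)$ on the other pairs. Then $\mathsf H\mathbf y=1$ on $D$ precisely if

$$(1+\varepsilon)a+2\eta=1,\qquad a+(1+\varepsilon+h_2)\eta+4\varepsilon b=1,\qquad(2+\varepsilon)b+4\varepsilon\eta=1.$$

At $\varepsilon=0$ this system is nonsingular, with solution $(a,\eta,b)=(1,0,\frac12)$. For small $\varepsilon>0$, subtracting the first two equations gives

$$\eta=\frac{\varepsilon(4b-a)}{1-\varepsilon-h_2}>0.$$

So $\mathbf y\ge\mathbf o$ has support $D$. As $\varepsilon\to0$, the vector $\mathsf H\mathbf y$ tends to $\frac12(F_S+F_{S'})$, where $S=\{0,s_2,\dots,s_r\}$ and $S'=\{0,s_2+1,\dots,s_r+1\}$ are separated. The points within distance $1$ of both sets are exactly those of $D$. Hence (i) follows from Lemma 3(b).

For (ii), the block of $\mathsf H$ on $\{-1,1\}$ has least eigenvalue at least $1-h_2$, and each block on a pair has least eigenvalue $\varepsilon$. The only coupling joins $\{-1,1\}$ to the first pair and has norm $4\varepsilon$. So $\mathsf H_{D'\times D'}$ is positive-definite once $16\varepsilon<1-h_2$.

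Both $L$ and $n-r(q+L+3)$ are of order $n$. There are thus $\Omega(n)$ choices of $s_2$, and for each of them $\Omega(n^{r-2})$ choices of the other $s_i$. The $n$ shifts of all these sets $D$ are distinct, since each contains a unique triple. This gives $\Omega(n^r)$ quasistrict ESSs of a single matrix. □
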